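\documentclass[12pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\setlist{noitemsep}

\begin{document}

\title{Costly Persuasion by a Sender Who Can Look First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender pays for a public experiment to persuade a receiver, and she may first experiment in secret at the same cost. We allow finitely many states and actions, arbitrary payoffs, and a class of uniformly posterior-separable costs that includes the entropy and log-likelihood ratio costs. Equilibria that are robust to self-justifying deviations exist. Their outcomes are exactly the interim optimal outcomes of a fictitious sender who knows the state and pays a scoring rule. With two states, monotone state-independent sender payoffs, and a smooth and steep cost, the D1 criterion selects these outcomes and a unique sender payoff. In that class, the option to learn in secret weakly increases the receiver's information in every problem if and only if the flow cost of sampling is nonincreasing in the sender's optimism. The effect persists as costs vanish. With the entropy cost, strict state-independent sender preferences and generic receiver payoffs, every limit of robust outcomes maximizes the probability of the sender's best action, then of her second best given what remains, and so on.

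\medskip\noindent\textsc{JEL Codes:} C72, D82, D83
\end{abstract}

\section{Introduction}

Whoever can run a public experiment can usually run a private one first. A pharmaceutical company can study a compound before it registers a trial. An interest group can commission a confidential survey before it funds a pilot. An entrepreneur can test a prototype before an investor sees it. The theory of Bayesian persuasion (Kamenica and Gentzkow, 2011) and its costly version (Gentzkow and Kamenica, 2014) assume that the sender has done none of this. The receiver can rarely verify that assumption.

Is the receiver less well informed because the sender may know more than he does? Jiang (2024) shows that the answer depends on the cost of experiments. His sender is endowed with a private signal, and there are two states and two actions. Under the log-likelihood ratio cost, private information leads to more informative experiments if good news is not too costly. Otherwise indifference curves cross up to three times and there can be many equilibria. Under the entropy cost they cross twice. He leaves open a theory that covers richer persuasion problems and other costs.

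We give such a theory for the case in which private information is bought. The sender has one technology for producing information. She uses it in secret as much as she likes and then chooses a public experiment. Every attainable belief is now a potential sender type, which would seem to make matters worse. In fact, optimal learning ties the reservation payoffs of all these types to a single hyperplane, and the way their indifference curves cross ceases to matter.

Our main result, Theorem \ref{main}, holds for any finite sets of states and actions, any payoffs, and a class of costs that contains both of those above. We call an equilibrium robust if there is no self-justifying deviation, that is, no deviation that is profitable when the receiver attributes it to the belief at which it is most attractive. Robust equilibria exist, and their outcomes are exactly the interim optimal outcomes, in the sense of Koessler and Skreta (2023), of a fictitious sender who knows the state and pays a proper scoring rule on the receiver's posterior. Each such outcome arises in an equilibrium with no secret learning. Thus a sender who merely could look first behaves like one who already knows the state.

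We then take up Jiang's question in two-state problems where the sender has state-independent payoffs and prefers a more optimistic receiver. For smooth and steep costs, the D1 criterion selects exactly the robust outcomes, and the sender's payoff is unique (Theorem \ref{unique}). The option to look first makes the receiver weakly better informed in every such problem if and only if the flow cost of sampling does not rise with the sender's optimism (Theorem \ref{info}). In Jiang's approval problem the outcome is unique for all cost parameters. Whenever the sender experiments, his single-crossing threshold is the exact boundary between more and less information (Proposition \ref{approval}).

Finally, the effect does not disappear with the cost. Suppose that the cost is a small multiple of entropy, the sender ranks the actions strictly and independently of the state, and the receiver's payoffs are generic. With any finite number of states, the sender in the limit maximizes the probability of her best action, uses what remains on her second best, and so on (Theorem \ref{limit}). Her cardinal payoffs, on which concavification depends, play no role.

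\subsection{Related literature}

Perez-Richet (2014) and Koessler and Skreta (2023) study costless persuasion by a sender who knows the state. Hedlund (2017) and Jiang (2024) study partially informed senders. In these papers private information is exogenous. Interim optimality is due to Koessler and Skreta, who prove that interim optimal mechanisms exist and are equilibrium outcomes of their game. We show that the concept, with a scoring term added to payoffs, characterizes the robust equilibria of a game whose sender starts out uninformed. The scoring term is nonlinear and may be unbounded, so their existence theorem does not apply. Our existence proof adapts the fixed point in utility weights of Myerson (1983); see also de Clippel and Minelli (2004). The use of weighted concavification to study state-contingent payoffs follows Alonso and C\^amara (2016) and Doval and Smolin (2024).

Ekmekci and Kos (2023) study a sender who covertly decides whether to learn her type before signaling, and they apply a forward induction refinement. Here learning is flexible and the signal is itself an experiment. Self-justifying deviations are in the spirit of Grossman and Perry (1986) and Farrell (1993). Ravid (2020) also disciplines off-path play by requiring that information be acquired optimally. In Felgenhauer and Loerke (2017) and Dai, Fudenberg and Pei (2026), secret experiments produce evidence that can be disclosed selectively. In our model they produce no evidence and matter only through the choice of the public experiment.

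Our costs are uniformly posterior separable (Caplin, Dean and Leahy, 2022). Morris and Strack (2019) derive such costs from sequential sampling, and Pomatto, Strack and Tamuz (2023) axiomatize the log-likelihood ratio cost. We compare informativeness by comparing the regions where two objectives lie below their concave closures, as do Yoder (2022) and Curello and Sinander (2022).

\medskip
Section \ref{model} sets up the game, and Section \ref{io} gives the general characterization. Section \ref{two} studies uniqueness and informativeness with two states. Section \ref{vanish} treats vanishing costs, and Section \ref{disc} discusses the assumptions. Proofs are collected in the Appendix.

\section{The Model}\label{model}

A sender (she) and a receiver (he) share a full-support prior $\mu_0$ on a finite set of states $\Omega$. The receiver chooses an action $a$ from a finite set $A$. His payoff is $u(a,\omega)$, and hers is $v(a,\omega)$ less the cost of her experiments. Let $\Delta$ be the set of beliefs, $\Delta^\circ$ its interior, and $\delta_\omega$ the belief that is certain of $\omega$. Let $A(m)$ be the set of the receiver's optimal actions at belief $m$.

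The sender first runs a private experiment, possibly an uninformative one, and arrives at a belief $\mu$. She then chooses a public experiment $\pi$, whose outcome is independent of the private one conditional on the state. The receiver observes only $\pi$ and its outcome, and he then acts.

\subsection{Cost of experiments}

An experiment has finitely many outcomes $s$, labeled by integers. Let $\pi_s\neq 0$ be the vector of probabilities of $s$ in the different states, and let $\mu\pi_s$ be the coordinatewise product. Any experiment, private or public, costs a sender with belief $\mu$
\[
c(\pi|\mu)=H(\mu)-\sum_s H(\mu\pi_s).
\]
Here $H$ is concave and upper semicontinuous on $\Delta$ and finite on $\Delta^\circ$. It is extended to $\mathbb{R}^\Omega_+$ by homogeneity of degree one, so $c$ is the expected reduction in $H$.

We allow two cases. In the \emph{bounded} case, $H$ is finite everywhere, and the set of attainable beliefs is $M=\Delta$. In the \emph{unbounded} case, $H=-\infty$ on the boundary of $\Delta$. Then $M=\Delta^\circ$, and only experiments with every $\pi_s\gg0$ are available. We assume throughout that $h_\omega(m):=\partial H(m)/\partial m_\omega$ exists at each $m\in M$ with $m_\omega>0$, and that
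\[
g_\omega(m):=m_\omega h_\omega(m)\qquad(\text{with }g_\omega(m):=0\text{ if }m_\omega=0)
\]
is continuous and bounded above on $M$. By Euler's identity, $\sum_\omega g_\omega=H$.

The \emph{entropy cost} has $H(m)=-C\sum_\omega m_\omega\ln m_\omega$ on $\Delta$ with $C>0$. It is bounded, and $h_\omega(m)=-C\ln m_\omega$. The \emph{log-likelihood ratio cost} has $H(m)=-\sum_{i\ne j}\gamma_{ij}m_i\ln(m_i/m_j)$ with all $\gamma_{ij}>0$. It is unbounded. Both satisfy our assumptions. With two states $G$ and $B$, the second is the cost in Jiang (2024), where $C_g=\gamma_{GB}$ and $C_b=\gamma_{BG}$ are the costs of good and bad news.

\subsection{Strategies and beliefs}

A strategy of the sender is a finitely supported distribution $\sigma$ of pairs $(\mu,\pi)$ with $\mu\in M$ and $\E_\sigma[\mu]=\mu_0$. On seeing $\pi$, the receiver forms an interim belief $\beta\in M$. A \emph{response} $\alpha$ specifies a mixed action $\alpha_s$ for each outcome. Let $R(\pi,\beta)$ be the set of responses in which each $\alpha_s$ is optimal at the posterior proportional to $\beta\pi_s$. If $\beta\pi_s=0$, we require that $\alpha_s$ be optimal at some belief supported on $\supp\pi_s$.

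The costs of the two experiments telescope. The sender's ex ante payoff is therefore $\E_\sigma[W]-H(\mu_0)$, where
\[
W(\pi,\alpha,\mu):=\sum_s\Big[\sum_\omega\mu_\omega\pi_s(\omega)v(\alpha_s,\omega)+H(\mu\pi_s)\Big].
\]
Note that $W$ is concave in $\mu$.

\subsection{Equilibrium}

An \emph{equilibrium} consists of a strategy $\sigma$, beliefs $\beta(\pi)$ and responses $\alpha(\pi)\in R(\pi,\beta(\pi))$, such that $\sigma$ maximizes the sender's ex ante payoff and $\beta(\pi)=\E_\sigma[\mu|\pi]$ for every $\pi$ on the path.

A \emph{plan} is a finitely supported distribution $\rho$ on $Z:=\{(m,a):m\in M,\ a\in A(m)\}$. Its \emph{mean} is $\E_\rho[m]$, which need not equal $\mu_0$. The \emph{outcome} of an equilibrium is the joint distribution of the receiver's posterior and action, which is a plan with mean $\mu_0$. A \emph{benchmark plan} maximizes $\E_\rho[\sum_\omega m_\omega v(a,\omega)+H(m)]$ among plans with mean $\mu_0$. It solves the problem of Gentzkow and Kamenica (2014), in which the sender cannot look first.

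Put $f_\omega(m,a):=m_\omega v(a,\omega)+g_\omega(m)$. For each state to which a plan gives positive probability, define
\[
y_\omega(\rho):=\frac{\E_\rho[f_\omega]}{\E_\rho[m_\omega]}=\E_\rho\big[v(a,\omega)+h_\omega(m)\,\big|\,\omega\big].
\]

\begin{lmm}\label{reserve}
Take an equilibrium with outcome $\rho$, and let $\ell=y(\rho)$. Then
\begin{equation}\label{hyper}
W(\pi,\alpha(\pi),\mu)\le\ell\cdot\mu\quad\text{for all }\pi\text{ and all }\mu\in M,
\end{equation}
with equality on the support of $\sigma$. No other vector has this property. Conversely, a strategy is optimal if some vector has this property.
\end{lmm}

Thus $\ell\cdot\mu$ is the reservation payoff of belief $\mu$, whether or not that belief arises in equilibrium. If the response to an off-path experiment $\pi$ is changed to $\alpha$, the sender wants to deviate exactly when $W(\pi,\alpha,\mu)>\ell\cdot\mu$ for some $\mu$.

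\subsection{The D1 criterion and self-justifying deviations}

We apply the D1 criterion (Banks and Sobel, 1987; Cho and Kreps, 1987) with these reservation payoffs. For an off-path $\pi$, let $R(\pi)=\bigcup_{\beta\in M}R(\pi,\beta)$ and
\[
D_\mu=\{\alpha\in R(\pi):W(\pi,\alpha,\mu)>\ell\cdot\mu\},\qquad
D^0_\mu=\{\alpha\in R(\pi):W(\pi,\alpha,\mu)\ge\ell\cdot\mu\}.
\]
A belief $\mu$ is \emph{eliminated} if $D^0_\mu\subsetneq D_{\mu'}$ for some $\mu'$. An equilibrium satisfies \emph{D1} if every off-path $\beta(\pi)$ lies in the closed convex hull of the beliefs that are not eliminated.

A \emph{self-justifying deviation} is an off-path experiment $\pi$, a belief $\beta$ and a response $\alpha\in R(\pi,\beta)$ such that $\beta$ maximizes $W(\pi,\alpha,\mu)-\ell\cdot\mu$ over $M$ and the maximum is positive. A sender who expects $\alpha$ gains by running $\pi$ with a small probability, and the best belief at which to do so is $\beta$. A receiver who understands this responds with $\alpha$. An equilibrium is \emph{robust} if it has no self-justifying deviation.

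\section{Interim Optimality}\label{io}

Since $H$ is concave, $-h_\omega(m)$ is a proper scoring rule. For entropy it is the logarithmic score. Hence $y_\omega(\rho)$ is the payoff of a fictitious sender who knows that the state is $\omega$ and must pay the score earned by the receiver's posterior.

A plan $\rho'$ \emph{blocks} a vector $\ell$ if $y_\omega(\rho')>\ell_\omega$ in every state to which $\rho'$ gives positive probability. A plan $\rho$ is \emph{interim optimal} if it has mean $\mu_0$ and no plan, with any mean, blocks $y(\rho)$. When $H=0$, this is the definition of Koessler and Skreta (2023) for a single receiver.

\begin{thm}\label{main}
For all payoffs $u$ and $v$ and every cost satisfying the assumptions of Section \ref{model}:
\begin{enumerate}[label=(\roman*)]
\item An interim optimal plan exists.
\item A plan is the outcome of a robust equilibrium if and only if it is interim optimal.
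\item Every interim optimal plan is the outcome of a robust equilibrium that satisfies D1 and in which the sender acquires no private information.
\end{enumerate}
\end{thm}

The reason a fully informed sender appears is that $y$ is the gradient of $W$ in the sender's belief. Through private learning she can adjust, state by state, the probability with which she runs each public experiment. She therefore compares experiments state by state at the margin. A self-justifying deviation raises these margins by the same amount in all states in the support of its belief. The proof shows that any blocking plan can be brought into this form by adding conclusive or nearly conclusive outcomes.

Call $H$ \emph{steep} if, for every state $\omega$ and every $K$, there is an $m\in\Delta^\circ$ with $h_k(m)>K$ for all $k\ne\omega$. The entropy cost is steep, and so is every unbounded cost (Lemma \ref{edge}).

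\begin{pro}\label{weights}
Let $H$ be steep. A plan $\rho$ with mean $\mu_0$ is interim optimal if and only if there are weights $\lambda\gg0$ such that
\begin{equation}\label{weighted}
\sum_\omega\lambda_\omega f_\omega(m,a)\le\sum_\omega\lambda_\omega y_\omega(\rho)\,m_\omega\quad\text{for all }(m,a)\in Z.
\end{equation}
\end{pro}

The two sides of (\ref{weighted}) have the same expectation under $\rho$, so they are equal on its support. An equilibrium outcome thus concavifies a weighted objective. The benchmark uses equal weights. In equilibrium, the weights adjust until the supporting hyperplane is the one generated by the plan's own state-contingent payoffs.

\section{Implications of Covert Learning}\label{two}

In this section $\Omega=\{G,B\}$, and we identify a belief with the probability of $G$. A cost is \emph{regular} if $H$ is steep and three times continuously differentiable on $(0,1)$ with $H''<0$. A problem is \emph{monotone} if $v$ depends only on the action, the receiver has a unique optimal action in each state, and $v(a)\le v(a')$ whenever $a\in A(m)$, $a'\in A(m')$ and $m<m'$. The number of actions is unrestricted.

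\subsection{Uniqueness}

\begin{thm}\label{unique}
In a monotone two-state problem with a regular cost, the D1 equilibrium outcomes are exactly the interim optimal plans. All of them have the same vector $y$ and hence give the sender the same payoff.
\end{thm}

No crossing property is assumed. The theorem covers the entropy cost and all log-likelihood ratio costs.

\subsection{Informativeness}

Define
\[
\kappa(\mu):=-\mu^2(1-\mu)^2H''(\mu).
\]
If information comes from watching a Brownian signal, $\kappa(\mu)$ is proportional to the flow cost of sampling at belief $\mu$ (Morris and Strack, 2019). The log-likelihood ratio cost has $\kappa(\mu)=\mu C_g+(1-\mu)C_b$. The entropy cost has $\kappa(\mu)=C\mu(1-\mu)$.

\begin{thm}\label{info}
Fix a regular cost on two states. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\kappa$ is nonincreasing.
\item In every monotone problem and at every prior, every D1 equilibrium outcome is weakly Blackwell more informative than every benchmark plan.
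\item In every monotone problem and at every prior, the receiver weakly prefers every D1 equilibrium outcome to every benchmark plan.
\end{enumerate}
\end{thm}

The sender would like the receiver to believe that she has secretly seen good news. She therefore tilts her experiment toward what an optimist would choose, which means that $\lambda_G\ge\lambda_B$ in (\ref{weighted}). An optimist expects further sampling to help her case. She also has a different expectation of what it will cost. Condition (i) is exactly what prevents the second effect from ever overturning the first. When (i) fails, there is a three-action problem in which the receiver would pay to prevent secret research. This does not require him to commit to an approval standard.

\subsection{Approval problems}

In an \emph{approval problem} there are two actions. The receiver is willing to approve if and only if his posterior is at least $\bar\beta\in(\mu_0,1)$. The sender receives $\bar v>0$ from approval and zero otherwise. Let
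\[
\hat K(C_b):=\frac{1}{\tau-1-\ln\tau},\quad\text{where }\tau\in(0,1)\text{ solves }C_b\Big(\frac1\tau-1+\ln\tau\Big)=1.
\]
Substituting $\tau=1/(1+x)$ gives the formula for the single-crossing threshold in the proof of Proposition 1 of Jiang (2024).

\begin{pro}\label{approval}
Consider an approval problem with a regular cost for which $\kappa$ is concave. The D1 equilibrium outcome is unique, and it is informative if and only if the benchmark plan is. Suppose that it is informative.
\begin{enumerate}[label=(\roman*)]
\item With the log-likelihood ratio cost and $\bar v=1$, it is strictly more informative than the benchmark if $C_g<\hat K(C_b)$, equal to it if $C_g=\hat K(C_b)$, and strictly less informative if $C_g>\hat K(C_b)$.
\item With the entropy cost, it is strictly less informative than the benchmark if $\bar\beta\le1/2$, and also whenever $C$ is sufficiently small.
\end{enumerate}
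\end{pro}

With endowed private information and costly good news, Jiang finds that some equilibria are less informative than the benchmark. When private information is bought, the unique D1 outcome is.

\section{Vanishing Costs}\label{vanish}

One might expect the costless solution of Kamenica and Gentzkow (2011) to return as information becomes cheap. But secret learning becomes cheap at the same rate.

Suppose that $v$ depends only on the action and that $v(a_1)>v(a_2)>\cdots$. Describe a joint distribution of actions and states by vectors $x_j\in\mathbb{R}_+^\Omega$, where $x_j(\omega)$ is the probability of $(a_j,\omega)$. Write $|x|=\sum_\omega x(\omega)$. The distribution is \emph{greedy} if each $x_j$ solves
\[
\max_x\ |x|\quad\text{s.t.}\quad 0\le x\le\mu_0-\sum_{i<j}x_i,\qquad \sum_\omega x(\omega)[u(a_j,\omega)-u(a,\omega)]\ge0\ \text{ for all }a.
\]
Procedures that serve the best action first are familiar from disclosure games (e.g., Bertomeu and Cianciaruso, 2018). Call the receiver \emph{generic} if, whenever $a\in A(m)$, there is an $m'$ with $\supp m'\subseteq\supp m$ and $A(m')=\{a\}$. This holds for almost all $u$ (Lipnowski, Ravid and Shishkin, 2025).

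\begin{thm}\label{limit}
Let the cost be generated by $CH$, and let $C\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega$ be any finite set and $H$ be entropy. Suppose that the sender ranks the actions strictly, her payoff does not depend on the state, and the receiver is generic. Then every limit point of the joint distributions of actions and states in robust equilibria is greedy.
\item Let the problem be a monotone two-state problem and $H$ be regular. Let $\bar\beta$ be the lowest belief at which the receiver is willing to take an action that the sender likes best among those he ever takes. If $\mu_0\ge\bar\beta$, every D1 outcome is uninformative. If $\mu_0<\bar\beta$, the distributions of posteriors in D1 equilibria converge to the one supported on $\{0,\bar\beta\}$.
\end{enumerate}
\end{thm}

If each of the linear programs has a unique solution, part (i) gives a unique limit. For an example of part (ii), let the receiver switch actions at beliefs $0.4$ and $0.9$. Let his three actions be worth $0$, $9$ and $10$ to the sender, and let $\mu_0=0.3$. Concavification prescribes the posteriors $0$ and $0.4$, for an expected reward of $6.75$. If the sender can look first, the posteriors converge to $0$ and $0.9$, and her expected reward converges to $10/3$.

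\section{Discussions}\label{disc}

\subsection{Unequal prices}

Private research may be cheaper or dearer than a public trial. Suppose that the private experiment costs $\theta c$ for some $\theta>0$. Then $W+(\theta-1)H(\mu)$ replaces $W$ in (\ref{hyper}) and in the D1 criterion. The positive direction of Theorem \ref{info} survives under Jiang's cost.

\begin{pro}\label{prices}
Consider a monotone two-state problem with the log-likelihood ratio cost and $C_g\le C_b$. For every $\theta>0$, every D1 equilibrium outcome is weakly Blackwell more informative than every benchmark plan.
\end{pro}

We do not prove existence or uniqueness for $\theta\neq1$.

\subsection{Scope of the results}

We show that D1 and robustness select the same outcomes only in monotone two-state problems with regular costs. In other problems every robust outcome is a D1 outcome, but we do not rule out further D1 outcomes. We also do not treat a sender who is endowed with private information and can buy more.

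\section{Conclusions}

A sender who can use her experimental technology in secret faces a signaling problem even if she never does so. The robust outcomes of this problem are the interim optimal plans of a sender who knows the state. In monotone two-state problems with regular costs, the slope of the flow cost of sampling determines whether the receiver can be hurt. If optimism does not make sampling more expensive, he has no reason to discourage preliminary research. If it does, he may gain from auditing or restricting such research.

\appendix
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\section{Auxiliary Results and Proofs}

\subsection{Preliminaries}

For $\ell\in\mathbb{R}^\Omega$, let $\xi^\ell_\omega(m,a):=f_\omega(m,a)-\ell_\omega m_\omega$. A plan blocks $\ell$ if and only if $\E[\xi^\ell]$ is positive on the support of its mean. Off that support, $\E[\xi^\ell]$ is zero.

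Let $\alpha\in R(\pi,\beta)$, and let $\rho$ be the plan induced by $(\pi,\alpha,\beta)$. Differentiating $W$ term by term gives $\partial W(\pi,\alpha,\beta)/\partial\mu_\omega=y_\omega(\rho)$ for $\omega\in\supp\beta$. Since $W$ is concave and homogeneous of degree one in $\mu$, this has two consequences. First,
\begin{equation}\label{foc}
\text{if $\beta$ maximizes $W(\pi,\alpha,\mu)-\ell\cdot\mu$ on $M$ with value $t$, then }\E_\rho[\xi^{\ell+t\one}]=0.
\end{equation}
Second, for any $\ell$ and any $\mu$ with $\supp\mu\subseteq\supp\beta$,
\begin{equation}\label{tangent}
W(\pi,\alpha,\mu)-\ell\cdot\mu\le\sum_{\omega\in\supp\beta}\frac{\mu_\omega}{\beta_\omega}\E_\rho[\xi^\ell_\omega],\quad\text{with equality at }\mu=\beta.
\end{equation}
A plan with mean $\beta$ that puts weight $\rho_s$ on $(m_s,a_s)$ is \emph{implemented} on $\supp\beta$ by $\pi_s(\omega)=\rho_sm_s(\omega)/\beta_\omega$ and $\alpha_s=a_s$. By relabeling outcomes, we can always take this experiment to be off the path of a given equilibrium.

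\begin{lmm}\label{edge}
In the unbounded case, for every nonempty $T\subsetneq\Omega$ there are $m^j\in\Delta^\circ$ and $K_j\to\infty$ such that $m^j(T)\to1$ and $h_k(m^j)=K_j$ for all $k\notin T$.
\end{lmm}

\begin{proof}
Let $m^j$ maximize $H(m)+j\,m(T)$ on $\Delta$, and let $K_j$ be the maximum. The maximizer is interior, and $K_j\ge H(\mu_0)+j\mu_0(T)\to\infty$. Homogeneity and the first order condition give $h_k(m^j)=K_j$ for $k\notin T$. For every interior $m$ we have $m^j(T)\ge m(T)-(\max H-H(m))/j$, so $m^j(T)\to1$.
\end{proof}

\subsection{Proof of Lemma \ref{reserve}}

The function $\sup_\pi W(\pi,\alpha(\pi),\cdot)$ is finite and bounded above on $M$. The maximal value of $\E_\sigma[W]$ is its concave closure at $\mu_0$. Since $\mu_0$ is interior, the closure has a supporting hyperplane $\ell$ there, and $\ell$ satisfies (\ref{hyper}) with equality on the support of any optimal $\sigma$.

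Take any $\ell$ with this property and any on-path $\pi$. By concavity, the set of $\mu$ at which (\ref{hyper}) binds is convex, so it contains $\beta(\pi)$. By (\ref{foc}), $\E[\xi^\ell|\pi]=0$. Averaging over $\pi$ gives $\ell=y(\rho)$. The converse statement follows by taking expectations in (\ref{hyper}). \qed

\subsection{Proof of Theorem \ref{main}}

\textit{Existence.} Let $X=\{\E_\rho[f]:\rho\text{ is a plan with mean }\mu_0\}$. This set is nonempty, convex and bounded above. It is compact in the bounded case.

In either case, each point $x$ of its closure lies weakly below a point of $X$. To see this, take plans with $\E[f]\to x$. By Carath\'eodory's theorem they can be taken to have at most $2|\Omega|+1$ atoms. Pass to a subsequence along which weights and posteriors converge and actions are constant. Since $f$ is bounded above, $H$ stays bounded below along any atom with positive limiting weight. The limiting posterior of such an atom therefore lies in $M$, where $f$ is continuous. The contribution of the other atoms has a nonpositive upper limit. So the limiting plan has mean $\mu_0$ and $\E[f]\ge x$.

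It follows that, for $\lambda\in\Delta^\circ$, the maximizers of $\lambda\cdot x$ over the closure of $X$ lie in $X$. They form a nonempty convex set $X(\lambda)$. On $\Delta_\varepsilon:=\{\lambda\in\Delta:\lambda\ge\varepsilon\one\}$, this correspondence has a closed graph and a bounded range. Let $\mathcal P(\lambda)$ be the set of vectors $P$ such that
\begin{equation}\label{dual}
\lambda\cdot f(m,a)\le P\cdot m\quad\text{on }Z
\end{equation}
and $P\cdot\mu_0=\max_{x\in X}\lambda\cdot x$. These are the hyperplanes supporting a concave closure at $\mu_0$, so $\mathcal P$ has nonempty convex values and a closed graph. Its range is bounded uniformly in $\lambda$, because $P\cdot\mu_0$ is bounded above and $P\cdot m$ is bounded below near $\mu_0$.

Given $(\lambda,x,P)$, put $\ell_\omega=x_\omega/\mu_0(\omega)$ and $d_\omega=P_\omega/\lambda_\omega-\ell_\omega$. By Kakutani's theorem there is a triple with $x\in X(\lambda)$, $P\in\mathcal P(\lambda)$ and $\lambda\in\argmax_{\lambda'\in\Delta_\varepsilon}\lambda'\cdot d$. The numbers
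\[
e_\omega:=\lambda_\omega\mu_0(\omega)d_\omega=\mu_0(\omega)P_\omega-\lambda_\omega x_\omega
\]
sum to zero. Hence $t:=\max_\omega d_\omega\ge0$. Moreover, $d_\omega=t$ whenever $\lambda_\omega>\varepsilon$. Since $P_\omega\le\lambda_\omega(\ell_\omega+t)$, inequality (\ref{dual}) implies that no plan blocks $\ell+t\one$.

Let $\varepsilon\to0$ along a sequence with $\lambda\to\lambda^*$ and $P\to P^*$. The limits satisfy (\ref{dual}). Let $T=\{\omega:\lambda^*_\omega=0\}$. For $\omega\notin T$, eventually $e_\omega=\lambda_\omega\mu_0(\omega)t\ge0$. For $\omega\in T$, we have $\liminf e_\omega\ge\mu_0(\omega)P^*_\omega$, because $x$ is bounded above. If $T$ is empty, then $t=0$ for small $\varepsilon$, and we are done. Suppose that $T$ is nonempty.

In the bounded case, evaluating (\ref{dual}) at $\delta_\omega$ gives $P^*_\omega\ge0$ for $\omega\in T$. Since $\sum e_\omega=0$, it follows that $t\to0$. Along a subsequence, $x$ converges to a point of $X$. The corresponding plan is interim optimal, since a plan that blocked it would block $\ell+t\one$ for small $\varepsilon$.

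In the unbounded case, apply Lemma \ref{edge} to $\{\omega\}$ for $\omega\in T$. Then $\lambda^*\cdot f(m^j,a^j)\ge0$ for large $j$ and $a^j\in A(m^j)$, while $m^j\to\delta_\omega$. So $P^*_\omega\ge0$. Now apply the lemma to $T$. For large $j$, (\ref{dual}) gives
\[
\sum_{\omega\in T}P^*_\omega m^j_\omega\ge\sum_{k\notin T}m^j_k\big[\lambda^*_k(v(a^j,k)+K_j)-P^*_k\big]>0.
\]
So $P^*_\omega>0$ for some $\omega\in T$. Then $\liminf\sum e_\omega>0$, a contradiction. This proves (i).

\medskip
\textit{Robust outcomes are interim optimal.} Take an equilibrium with reservation vector $\ell$, and suppose that $\rho'$ blocks $\ell$. Let $T$ be the support of its mean. For small $t>0$, the vector $x:=\E_{\rho'}[\xi^{\ell+t\one}]$ is positive on $T$ and zero elsewhere. We add atoms to $\rho'$ that cancel $x$.

In the bounded case, apply (\ref{hyper}) to the fully revealing experiment and $\mu=\delta_\omega$. It yields, for every $\omega$, an action $a_\omega\in A(\delta_\omega)$ with
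\begin{equation}\label{reveal}
v(a_\omega,\omega)+H(\delta_\omega)\le\ell_\omega.
\end{equation}
Hence $\xi^{\ell+t\one}(\delta_\omega,a_\omega)$ is a negative multiple of $\delta_\omega$. Suitable masses of these atoms, for $\omega\in T$, cancel $x$.

In the unbounded case $T=\Omega$. Apply Lemma \ref{edge} to $\{\omega\}$. For $k\ne\omega$, $g_k(m^j)$ is eventually nonnegative and hence bounded, while $g_\omega(m^j)\le H(m^j)\to-\infty$. So the direction of $\xi^{\ell+t\one}(m^j,a^j)$ converges to $-\delta_\omega$. Since $-x\ll0$, it is a nonnegative combination of such vectors, one for each state.

After normalization, we have in both cases a plan with $\E[\xi^{\ell+t\one}]=0$ whose mean $\beta$ has support $T$. Implement it on $T$ by an off-path experiment $\pi$ and a response $\alpha$. Let $\pi$ reveal each state $\omega\notin T$, with response $a_\omega$. Then $\alpha\in R(\pi,\beta)$. By (\ref{tangent}) on $T$ and (\ref{reveal}) off $T$, we have $W(\pi,\alpha,\mu)\le\ell\cdot\mu+t$ on $M$, with equality at $\beta$. This is a self-justifying deviation, so the equilibrium is not robust.

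\medskip
\textit{Interim optimal plans are robust D1 outcomes.} Let $\rho$ be interim optimal and $\ell=y(\rho)$. Let the sender learn nothing privately and choose an experiment that implements $\rho$. By (\ref{tangent}), this experiment satisfies (\ref{hyper}), with equality at $\mu_0$. By (\ref{foc}), a self-justifying deviation would induce a blocking plan, so there is none. It remains to find, for each other $\pi$, a belief allowed by D1 and a response to it with
\[
t(\alpha):=\max_{\mu\in M}\,[W(\pi,\alpha,\mu)-\ell\cdot\mu]\le0.
\]
The maximand is bilinear in $(\alpha,\mu)$ plus an upper semicontinuous concave function of $\mu$. So $t$ is continuous, and the set $B(\alpha)$ of maximizers is nonempty and convex and has a closed graph.

Fix $\nu\in M$. For $\varepsilon>0$, Kakutani's theorem gives $(\alpha,\mu,r)$ with
\[
\alpha\in R\big(\pi,(1-\varepsilon)[(1-r)\nu+r\mu]+\varepsilon\mu_0\big),\qquad\mu\in B(\alpha),\qquad r\in\argmax_{r'\in[0,1]}r'\,t(\alpha).
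\]
The correspondence $R(\pi,\cdot)$ has a closed graph, so taking limits gives such a triple for $\varepsilon=0$. Let $\beta=(1-r)\nu+r\mu$. If $t(\alpha)>0$, then $\beta=\mu$ and the deviation is self-justifying, which is impossible. So either $t(\alpha)<0$ and $\beta=\nu$, or $t(\alpha)=0$.

Whenever $\alpha\in R(\pi)$ and $t(\alpha)=0$, no $\mu\in B(\alpha)$ is eliminated, because $\alpha$ belongs to $D^0_\mu$ and to no $D_{\mu'}$. Hence $\beta$ satisfies D1 provided that $\nu$ is not eliminated. Such a $\nu$ exists. If $t\le0$ on $R(\pi)$, no belief is eliminated. Otherwise $t$ takes a positive value and, as just shown, a nonpositive one. The set $R(\pi)$ is connected, being the image of $M$ under an upper hemicontinuous correspondence with nonempty connected values. So $t(\alpha')=0$ for some $\alpha'\in R(\pi)$, and we take $\nu\in B(\alpha')$. This proves (ii) and (iii). \qed

\subsection{Proof of Proposition \ref{weights}}

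Let $\ell=y(\rho)$, so that (\ref{weighted}) reads $\lambda\cdot\xi^\ell\le0$ on $Z$. With $\lambda\gg0$, this excludes a blocking plan. Conversely, if $\rho$ is interim optimal, the convex hull of $\xi^\ell(Z)$ is disjoint from the open positive orthant. Separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot\xi^\ell\le0$ on $Z$. If $\lambda_\omega=0$, steepness gives a pair $(m,a)$ with $\xi^\ell_k>0$ for all $k\ne\omega$, a contradiction. \qed

\subsection{Results for two states}

Until the proof of Theorem \ref{limit}, the problem is monotone and the cost is regular. We describe beliefs by their odds $z=m_G/m_B$, and $z_0$ denotes the prior odds. Let $V(z)$ be the sender's payoff from her preferred action among those optimal at $z$. It is a nondecreasing, right-continuous step function. Let $\phi(z)=-H(z,1)$. Then
\[
z^2\phi''=(1+z)\kappa>0,\qquad h_G=-\phi',\qquad h_B=z\phi'-\phi.
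\]
So $h_G$ is strictly decreasing and $h_B$ is strictly increasing. By steepness, $h_G\to\infty$ as $z\to0$, and $h_B\to\infty$ as $z\to\infty$. Define
\[
w_\omega=V+h_\omega,\qquad F_\eta(z)=zw_G(z)+\eta w_B(z).
\]
In particular, $F_1=(1+z)V-\phi$ is the benchmark objective divided by $m_B$. Let $\kappa_G=\kappa+(1-\mu)\kappa'$ and $\kappa_B=\kappa-\mu\kappa'$, evaluated at the belief $\mu$ with odds $z$. Differentiation gives
\begin{equation}\label{curv}
(zh_G)''=-\kappa_G/z,\qquad h_B''=-\kappa_B/z^2.
\end{equation}

If (\ref{dual}) holds with $\lambda\gg0$, it cannot bind at $\delta_B$. Otherwise, for small $z>0$, we would have $\lambda_Bw_B(z)\ge P_B$ and $\lambda_Gw_G(z)>P_G$. The same argument applies at $\delta_G$. So benchmark plans and interim optimal plans have interior posteriors, and they break ties in the sender's favor. Let $\E_B$ denote expectation over posterior odds conditional on $B$. For such plans, $\E_B[z]=z_0$, $y_B=\E_B[w_B]$ and $z_0y_G=\E_B[zw_G]$. By Proposition \ref{weights} with $\eta=\lambda_B/\lambda_G$, such a plan is interim optimal if and only if, for some $\eta>0$,
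\begin{equation}\label{line}
F_\eta(z)\le L(z):=y_Gz+\eta y_B\quad\text{for all }z\in(0,\infty).
\end{equation}
Equality holds on the support of the plan.

\begin{lmm}\label{tilt}
In (\ref{line}), $\eta\le1$. If the plan is informative, then $\eta<1$, and its highest posterior is a jump point of $V$.
\end{lmm}

\begin{proof}
Comparing right derivatives at a point $z$ of the support gives
\begin{equation}\label{slope}
w_G(z)-(1-\eta)z\phi''(z)\le y_G,
\end{equation}
with equality unless $V$ jumps at $z$. Multiplying by $z$ and taking $\E_B$ gives $(1-\eta)\E_B[z^2\phi'']\ge0$. If the plan is informative, its highest posterior $\bar z$ has $w_B(\bar z)>y_B$. Equality in (\ref{line}) then gives $w_G(\bar z)<y_G$. So (\ref{slope}) is strict at $\bar z$, which implies both remaining claims.
\end{proof}

\subsection{Proof of Theorem \ref{unique}}

\textit{D1 outcomes are interim optimal.} Take a D1 equilibrium with reservation vector $\ell$, and suppose that some plan blocks $\ell$. Its mean is interior, by (\ref{reveal}) in the bounded case, so $x:=\E[\xi^\ell]\gg0$. Raise its interior posteriors slightly, so that the set of optimal actions is constant near each of them. Monotonicity and continuity preserve $x\gg0$.

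Let $a_B$ be the optimal action at $\delta_B$. Applying (\ref{hyper}) to the experiment with one outcome gives $v(a_B)+H(m)\le\ell\cdot m$ for all $m$. By strict concavity, equality holds at no more than one belief. By steepness, we can therefore choose an interior $\hat m$ near $\delta_B$ at which $a_B$ is uniquely optimal, $\xi^\ell_G>0$ and $\xi^\ell_G+\xi^\ell_B<0$. Choose $\varepsilon\in(0,1)$ such that multiplying the odds of $\hat m$, or of any interior posterior of the plan, by a factor in $[1-\varepsilon,1]$ leaves the optimal actions unchanged. Add mass at $(\hat m,a_B)$ and normalize, so that the new plan has
\[
0<x_G+x_B<\varepsilon x_G.
\]
Let $\beta$ be its mean, and implement it by an off-path $\pi$ and a response $\alpha$.

Call a belief \emph{low} if its odds are less than $1-\varepsilon$ times those of $\beta$, and \emph{high} otherwise. By (\ref{tangent}), $W(\pi,\alpha,\mu)-\ell\cdot\mu$ is positive at $\beta$ and negative at every low $\mu$. Outcome by outcome, a response to a low interim belief is weakly worse for the sender than $\alpha$, and a response to a high one is weakly better. So for low $\mu$, the set $D^0_\mu$ contains only responses to high beliefs and excludes $\alpha$, while $D_\beta$ contains all responses to high beliefs. Every low belief is thus eliminated, and $\beta(\pi)$ is high. Then (\ref{hyper}) fails at $\beta$, a contradiction. The reverse inclusion is Theorem \ref{main}(iii).

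\medskip
\textit{Uniqueness.} Take interim optimal plans $\rho$ and $\rho'$, with associated $(y,\eta,L)$ and $(y',\eta',L')$, where $\eta\le\eta'$. Integrating each version of (\ref{line}) under the other plan gives
\begin{equation}\label{cross}
z_0y'_G+\eta y'_B\le z_0y_G+\eta y_B,\qquad z_0y_G+\eta'y_B\le z_0y'_G+\eta'y'_B.
\end{equation}
Suppose that $\eta<\eta'$. Then $y'_B\ge y_B$ and $y'_G\le y_G$, so $L'-L$ is nonincreasing. Let $z\ge z_0$ be the highest posterior of $\rho$, and let $z'\le z_0$ be the lowest posterior of $\rho'$. Since $F_{\eta'}-F_\eta=(\eta'-\eta)w_B$,
\[
(\eta'-\eta)w_B(z)\le(L'-L)(z)\le(L'-L)(z')\le(\eta'-\eta)w_B(z').
\]
As $w_B$ is strictly increasing, $z=z'=z_0$. So both plans are uninformative, and two uninformative interim optimal plans both have $y=w(z_0)$.

If either plan is informative, it follows that $\eta=\eta'$. Then (\ref{cross}) holds with equality, so both lines touch $F_\eta$ on the support of that plan. Hence $L=L'$ and $y=y'$. The sender's payoff is $y\cdot\mu_0-H(\mu_0)$. \qed

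\medskip
We have also shown that, if one interim optimal plan is informative, all of them share its $\eta$ and $L$.

\subsection{Proof of Theorem \ref{info}}

\textit{(i) implies (ii).} Take an equilibrium outcome with weight $\eta$ and an informative benchmark plan, whose lowest and highest posteriors are $z_-<z_0<z_+$. It suffices to show that the equilibrium has no posterior in $(z_-,z_+)$. It is then a mean-preserving spread of the distribution on $\{z_-,z_+\}$, which is a mean-preserving spread of the benchmark.

Fix $z\in(z_-,z_+)$ and split it into $z_-$ and $z_+$. The probability of $z_+$ is $q=(z-z_-)/(z_+-z_-)$ in state $B$ and $p=qz_+/z>q$ in state $G$. Let $\Gamma_\omega$ be the resulting change in the expectation of $w_\omega$ conditional on $\omega$. The change in the expectation of $F_\eta$ conditional on $B$ is $z\Gamma_G+\eta\Gamma_B$. A line above $F_1$ touches it at $z_-$ and $z_+$, so
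\begin{equation}\label{split}
z\Gamma_G+\Gamma_B\ge0.
\end{equation}
There is a tent-shaped function $N$, positive on $(z_-,z_+)$, such that $q\psi(z_+)+(1-q)\psi(z_-)-\psi(z)=\int\psi''N$ for all twice continuously differentiable $\psi$. By (\ref{curv}),
\[
\frac{\Gamma_G}{p}-\frac{\Gamma_B}{q}=\Big(\frac1q-\frac1p\Big)\big(V(z)-V(z_-)\big)+\frac1q\int_{z_-}^{z_+}\Big[\frac{\kappa_B(x)}{x^2}-\frac{\kappa_G(x)}{xz_+}\Big]N(x)\,dx.
\]
This is positive, because (i) gives $\kappa_G\le\kappa\le\kappa_B$ and $\kappa>0$. If $\Gamma_G\le0$, it would follow that $\Gamma_B<0$, contrary to (\ref{split}). So $\Gamma_G>0$. For $0\le\eta<1$,
\[
z\Gamma_G+\eta\Gamma_B=\eta(z\Gamma_G+\Gamma_B)+(1-\eta)z\Gamma_G>0.
\]
Hence no line above $F_\eta$ touches it at $z$, and $z$ is not an equilibrium posterior.

Now let $\eta=1$, and suppose that $z$ is an equilibrium posterior. The proof of Lemma \ref{tilt} shows that (\ref{slope}) then binds. So $L$ is tangent at $z$ to the strictly concave function $x\mapsto(1+x)V(z)-\phi(x)$, and therefore $L(z_-)>F_1(z_-)$. Since $L(z_+)\ge F_1(z_+)$ and $L(z)=F_1(z)$, this contradicts (\ref{split}).

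\medskip
\textit{(ii) implies (iii)} by Blackwell's theorem.

\medskip
\textit{(iii) implies (i).} We first describe the benchmark when $V(z)=\bar v\,\one\{z\ge b\}$. For $z<b$, define
\[
I_G(z)=\frac1b\int_z^b(b-x)\frac{\kappa_G(x)}{x}\,dx,\qquad I_B(z)=\int_z^b(b-x)\frac{\kappa_B(x)}{x^2}\,dx.
\]
By (\ref{curv}), the tangent to $F_\eta$ at $z$ passes through $(b,F_\eta(b))$ if and only if
\begin{equation}\label{touch}
b\,[I_G(z)-\bar v]+\eta\,[I_B(z)-\bar v]=0.
\end{equation}
The function $bI_G+I_B=\int_z^b(b-x)\phi''(x)\,dx$ falls strictly from infinity to zero on $(0,b)$. So for $\eta=1$ there is a unique solution $z_1$. The tangent at $z_1$ lies above $F_1$ beyond $b$ as well, since $\phi'(b)-\phi'(z_1)\ge(b+1)\bar v/b>\bar v$. The benchmark is therefore uninformative if $z_0\le z_1$, and it has posteriors $z_1$ and $b$ if $z_1<z_0<b$.

Suppose that $\kappa'>0$ at the belief with odds $b$. For small $\varepsilon>0$, put $z_*=b-\varepsilon$ and $\eta=1-\varepsilon/(2b)$, and define $\bar v$ by (\ref{touch}) at $z_*$. Let $L$ be the tangent to $F_\eta$ at $z_*$. On a fixed neighborhood $U$ of $b$, the second derivative of $zh_G+\eta h_B$ converges uniformly to $-\phi''<0$ as $\varepsilon\to0$. So $\bar v$ is positive and of order $\varepsilon^2$, while the slope of $zh_G+\eta h_B$ falls by an amount of order $\varepsilon$ between $z_*$ and $b$. Hence $F_\eta\le L$ on $U$, with equality only at $z_*$ and $b$. Outside $U$, use the bound
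\[
\frac{F_\eta}{1+z}\le\bar v+\eta H+(1-\eta)\sup g_G.
\]
The function $L/(1+z)$ converges uniformly to the tangent of $H$ at odds $b$, which exceeds $H$ by a fixed margin outside $U$. So $F_\eta<L$ there for small $\varepsilon$.

Next, let
\[
p=\frac{(1-\eta)z_*\phi''(z_*)}{\phi'(b)-\phi'(z_*)-\bar v},
\]
which tends to $1/2$. Choose the prior by $1/z_0=p/b+(1-p)/z_*$. The plan with posteriors $z_*$ and $b$ then reaches $b$ with probability $p$ in state $G$. Its value $y_G=-\phi'(z_*)-(1-\eta)z_*\phi''(z_*)$ is the slope of $L$. Since $L(z_0)=\E_B[F_\eta]$, the intercept of $L$ is $\eta y_B$. So (\ref{line}) holds. By Theorem \ref{unique} and its proof, every D1 outcome has posteriors $z_*$ and $b$.

Finally, $\kappa_G-\kappa_B=\kappa'>0$ at $b$, so $I_G(z_*)>I_B(z_*)$ for small $\varepsilon$. As $\eta<1$, (\ref{touch}) gives $(b+1)\bar v>bI_G(z_*)+I_B(z_*)$, that is, $z_1<z_*$. Give the receiver three actions, with cutoffs at odds $(z_*+b)/2$ and $b$, and let the lower two be worth zero to the sender. This leaves $V$ unchanged. The receiver's value is convex in his belief and is not affine between odds $z_1$ and $b$. So he strictly prefers the benchmark, and (iii) fails. \qed

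\subsection{Proof of Proposition \ref{approval}}

Let $b$ be the odds of $\bar\beta$. If $z_0\le z_1$, the uninformative plan satisfies (\ref{line}) with $\eta=1$. An informative interim optimal plan would have to share this weight, contrary to Lemma \ref{tilt}. So the outcome is unique.

Let $z_0>z_1$. An uninformative interim optimal plan would have equality in (\ref{slope}), hence $\eta=1$, and it would be a benchmark plan. So every D1 outcome is informative. All of them share one $\eta<1$ and one line $L$, and their highest posterior is $b$. Concavity of $\kappa$ gives $\kappa_G,\kappa_B\ge0$, and they are not both zero. Hence $F_\eta$ is strictly concave on $(0,b)$, and $L$ touches it at a single point $z_*$ there. The outcome is therefore unique, and $z_*$ solves (\ref{touch}).

The left side of (\ref{touch}) is strictly decreasing in $z$. At $z_1$ it equals
\[
(1-\eta)[\bar v-I_B(z_1)]=\frac{(1-\eta)b}{b+1}\,[I_G(z_1)-I_B(z_1)].
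\]
So $z_*-z_1$ has the sign of this expression, and a higher $z_*$ means less information.

For the log-likelihood ratio cost, $\kappa_G=C_g$ and $\kappa_B=C_b$. Hence
\[
I_G(\tau b)=C_g(\tau-1-\ln\tau),\qquad I_B(\tau b)=C_b(1/\tau-1+\ln\tau).
\]
Let $\bar v=1$, and let $\tau$ solve $I_B(\tau b)=1$. Both functions are strictly decreasing, so $1-I_B(z_1)$, $z_1-\tau b$ and $I_G(\tau b)-1$ have the same sign. This is the sign of $C_g-\hat K(C_b)$.

For the entropy cost, $\kappa_G=C(1-\mu)^2$ and $\kappa_B=C\mu^2$. Hence
\[
I_G(z_1)-I_B(z_1)=C\int_{z_1}^b\frac{b-x}{(1+x)^2}\Big(\frac1{bx}-1\Big)dx.
\]
The integral is positive if $b\le1$. As $C\to0$, we have $z_1\to0$, and the integral tends to $+\infty$. \qed

\subsection{Proof of Theorem \ref{limit}}

\textit{Part (i).} Take interim optimal plans along a sequence $C\to0$ whose joint distributions converge to $(x_j)$. Fix $j$. For each plan, let $\ell$ be its vector $y$, and let $S$ be the set of its atoms with $v(a_s)\le v(a_j)$. Define
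\[
e_\omega=\sum_{s\in S}\rho_sm_s(\omega),\qquad U_\omega=\sum_{s\in S}\rho_s\,\xi^\ell_\omega(m_s,a_s),\qquad Q=\sum_{s\in S}\rho_s\exp\frac{v(a_s)-v(a_j)}{C}.
\]
Then $e\to e^*:=\mu_0-\sum_{i<j}x_i$ and $Q\to|x_j|$. The log-sum inequality gives
\begin{equation}\label{logsum}
U_\omega\le e_\omega\big[v(a_j)-\ell_\omega-C\ln(e_\omega/Q)\big]
\end{equation}
when $e_\omega>0$, and $U_\omega=0$ otherwise.

Pass to a subsequence along which $T=\{\omega:U_\omega>0\}$ is constant. For $\omega\in T$, the atoms outside $S$ contribute $-U_\omega<0$ to $\E[\xi^\ell_\omega]=0$. At each of them, $v(a_s)-C\ln m_s(\omega)\ge v(a_{j-1})$. So $j>1$ and $\ell_\omega>v(a_{j-1})$. Then (\ref{logsum}) gives $e_\omega<\exp\{-[v(a_{j-1})-v(a_j)]/C\}$. Thus $e^*$ vanishes on $T$.

The vector $x_j$ is feasible in the $j$th program. Suppose that some feasible $x$ has $|x|>|x_j|$. Since the receiver is generic, we can shrink and perturb $x$ so that, in addition, $a_j$ is uniquely optimal at $x$ and $x(\omega)<e^*_\omega$ on $\supp x$. Define $x'(\omega)=e_\omega$ on $T$ and $x'(\omega)=x(\omega)$ off $T$. Then $x'\to x$. So for small $C$, the action $a_j$ is optimal at $x'$, $x'\le e$, and $|x'|>Q$.

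Replace the atoms in $S$ by a single atom $(x'/|x'|,a_j)$ of weight $|x'|$, and let $U'$ be its contribution. If $x'(\omega)=0$, then $\omega\notin T$ and $U'_\omega=0\ge U_\omega$. If $x'(\omega)>0$, then by (\ref{logsum}),
\[
U'_\omega=x'(\omega)\Big[v(a_j)-\ell_\omega-C\ln\frac{x'(\omega)}{|x'|}\Big]>\frac{x'(\omega)}{e_\omega}U_\omega\ge U_\omega.
\]
The last step holds because either $x'(\omega)=e_\omega$ or $U_\omega\le0$. After normalization, we have a plan for which $\E[\xi^\ell]$ is nonnegative and nonzero. This contradicts Proposition \ref{weights}.

\medskip
\textit{Part (ii).} Let $b$ be the odds of $\bar\beta$. The function $V$ has no jump above $b$. By Lemma \ref{tilt}, every D1 outcome is uninformative if $z_0\ge b$, and all its posteriors are at most $b$ if $z_0<b$. In the second case, (\ref{line}) at $b$ reads
\[
b\,[w_G(b)-y_G]\le\eta\,[y_B-w_B(b)].
\]
Here $w_\omega(b)=V(b)+O(C)$ and $\eta\le1$. Also $y_\omega\le\E[v|\omega]+O(C)\le V(b)+O(C)$, because $g$ is bounded above. Hence $\E[v|G]\ge V(b)-O(C)$. So the probability in state $G$ of a posterior below $\bar\beta$ is $O(C)$. Equivalently, $\E[m\,\one\{m<\bar\beta\}]\to0$, which gives the claim. \qed

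\subsection{Proof of Proposition \ref{prices}}

Under the log-likelihood ratio cost, $W-H(\mu)$ is affine in $\mu$. So $W+(\theta-1)H(\mu)$ is concave, and the proof of Lemma \ref{reserve} yields a reservation vector $\ell$. Extend $g$ by homogeneity. For a finitely supported measure $\rho$ on $Z$, let
\[
\Phi(\rho)=\int\xi^\ell\,d\rho+(\theta-1)\,g\Big(\int m\,d\rho\Big).
\]
Then (\ref{tangent}) holds with $\Phi(\rho)$ in place of $\E_\rho[\xi^\ell]$, and the plan induced by any on-path experiment has $\Phi=0$.

In a D1 equilibrium, no $\rho$ has $\Phi(\rho)\gg0$. Indeed, as $\hat m\to\delta_B$, we have $\xi^\ell_G(\hat m,a_B)\to C_b$ and $\xi^\ell_B(\hat m,a_B)\to-\infty$. An atom at $\hat m$ that barely moves the second term of $\Phi$ can therefore bring $\Phi_G+\Phi_B$ down to zero while keeping $\Phi_G$ positive. The deviation in the proof of Theorem \ref{unique} then applies.

Let $\rho$ be the plan induced by an on-path experiment, with mean $\beta$ and corresponding odds $\hat z$. The derivative of $\Phi$ at $\rho$ in the direction of an atom $(m,a)$ is $\xi^\ell(m,a)+(\theta-1)Dg(\beta)m$. No convex combination of these vectors is strictly positive, and by homogeneity they average to zero under $\rho$. Separation gives a nonzero $\lambda\ge0$ for which (\ref{dual}) holds, with equality on the support of $\rho$, where $P_\omega=\lambda_\omega\ell_\omega-(\theta-1)\partial_\omega(\lambda\cdot g)(\beta)$. Since $\ell_G=y_G(\rho)+(\theta-1)h_G(\beta)$,
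\[
P_G=\lambda_Gy_G(\rho)+(\theta-1)(\lambda_G-\lambda_B)\hat z\phi''(\hat z).
\]
The analogue of (\ref{slope}) is $\lambda_Gw_G(z)-(\lambda_G-\lambda_B)z\phi''(z)\le P_G$. Multiply it by $z$ and take $\E_B$. Because $z^2\phi''(z)=C_gz+C_b$ is affine, the result is
\[
\theta(\lambda_G-\lambda_B)(C_g\hat z+C_b)\ge0.
\]
So $\eta=\lambda_B/\lambda_G$ lies in $[0,1]$, and all the slope conditions bind if $\eta=1$. The first part of the proof of Theorem \ref{info} now shows that $\rho$ has no posterior in $(z_-,z_+)$. This holds for every on-path experiment, and hence for the equilibrium outcome. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alonso, R. and O. C\^amara (2016). Bayesian persuasion with heterogeneous priors. \emph{Journal of Economic Theory} 165.

Banks, J. S. and J. Sobel (1987). Equilibrium selection in signaling games. \emph{Econometrica} 55.

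Bertomeu, J. and D. Cianciaruso (2018). Verifiable disclosure. \emph{Economic Theory} 65.

Caplin, A., M. Dean and J. Leahy (2022). Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. \emph{Journal of Political Economy} 130.

Cho, I.-K. and D. M. Kreps (1987). Signaling games and stable equilibria. \emph{Quarterly Journal of Economics} 102.

Curello, G. and L. Sinander (2022). The comparative statics of persuasion. Working paper.

Dai, Y., D. Fudenberg and H. Pei (2026). Bayesian persuasion with selective disclosure. arXiv:2601.05914.

de Clippel, G. and E. Minelli (2004). Two-person bargaining with verifiable information. \emph{Journal of Mathematical Economics} 40.

Doval, L. and A. Smolin (2024). Persuasion and welfare. \emph{Journal of Political Economy} 132.

Ekmekci, M. and N. Kos (2023). Signaling covertly acquired information. \emph{Journal of Economic Theory} 214.

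Farrell, J. (1993). Meaning and credibility in cheap-talk games. \emph{Games and Economic Behavior} 5.

Felgenhauer, M. and P. Loerke (2017). Bayesian persuasion with private experimentation. \emph{International Economic Review} 58.

Gentzkow, M. and E. Kamenica (2014). Costly persuasion. \emph{American Economic Review} 104.

Grossman, S. J. and M. Perry (1986). Perfect sequential equilibrium. \emph{Journal of Economic Theory} 39.

Hedlund, J. (2017). Bayesian persuasion by a privately informed sender. \emph{Journal of Economic Theory} 167.

Jiang, S. (2024). Costly persuasion by a partially informed sender. arXiv:2401.14087.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.

Koessler, F. and V. Skreta (2023). Informed information design. \emph{Journal of Political Economy} 131.

Lipnowski, E., D. Ravid and D. Shishkin (2025). Perfect Bayesian persuasion. \emph{Journal of Political Economy Microeconomics}.

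Morris, S. and P. Strack (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Myerson, R. B. (1983). Mechanism design by an informed principal. \emph{Econometrica} 51.

Perez-Richet, E. (2014). Interim Bayesian persuasion: First steps. \emph{American Economic Review} 104.

Pomatto, L., P. Strack and O. Tamuz (2023). The cost of information: The case of constant marginal costs. \emph{American Economic Review} 113.

Ravid, D. (2020). Ultimatum bargaining with rational inattention. \emph{American Economic Review} 110.

Yoder, N. (2022). Designing incentives for heterogeneous researchers. \emph{Journal of Political Economy} 130.

\endgroup

\end{document}
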